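\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}^{d-1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\LMVar}{LMVar}
\DeclareMathOperator{\EVar}{EVar}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Loss}{Loss}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\begin{document}
\title{A Jordan decomposition in several variables and its application to estimatable variation neural networks}
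\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every $BV$ function on the $d$-dimensional cube is a sum of monotone functions cut off to dyadic cubes, whose variations add up to at most a constant times its own. The constant is polynomial in $d$, and monotonicity refers to one of $d$ fixed bases. We determine exactly which finite families of bases admit such a decomposition. Fewer than $d$ never do, and neither do the $2^d$ coordinate orders. This gives neural networks whose total variation is bounded by a weighted $\ell^1$ norm of their output weights, and which approximate every $BV$ function with this bound under control. For conservation laws in any dimension, the limits of loss minimizing sequences of these networks are precisely the admissible solutions in $BV$.
\end{abstract}

\noindent{\bf Keywords:} total variation, monotone function, atomic decomposition, neural network, hyperbolic conservation laws

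\noindent{\bf MSC codes:} 26B30, 49Q15, 68T07, 35L65

\section{Introduction}

The derivatives of a neural network must blow up as it approaches a solution with shocks. Its total variation can stay bounded, and such a bound gives the compactness needed to pass to the limit in a nonlinear flux. To use this in a loss function, one needs an upper estimate of the variation that can be read off the network, however steep it is. The estimate must also not be wasteful. If it is unbounded along every sequence approximating the solution, then no loss enforcing it can tend to zero.

Luk\'a\v{c}ov\'a-Medvi\v{d}ov\'a and Schneider \cite{LS} obtained an estimate by imitating Jordan's decomposition of a function of one variable. Their estimatable variation neural networks (EVNNs) are sums of subnetworks, each monotone for one of the $2^d$ coordinate orders, and the variation is estimated term by term. This works for targets in the span $BMV$ of such monotone functions. For $d\ge2$, however, $BMV$ is much smaller than $BV$, and the a priori estimates for conservation laws are estimates in $BV$. Accordingly, \cite{LS} has to assume that the solution lies in $BMV$, and its loss contains a threshold for which no a priori value is available. Its authors do not expect the assumption to hold for systems. They also point out the exponential number of orders, and suggest learning the bases of monotonicity.

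Behind these points lies one question: can the variation of an \emph{arbitrary} $BV$ function be recovered by adding up monotone pieces, with no account taken of cancellation between them? We show that it can, and determine which bases are needed.

\begin{theorem}[Informal]
There are $d$ bases of $\R^d$ such that every $f\in BV((0,1)^d)$ can be written as $f=\sum_i w_i\one_{q_i}m_i$, with dyadic cubes $q_i$ of side $\ell(q_i)$ and functions $0\le m_i\le1$ monotone in one of the bases, and
\[
\Var(f)\le\sum_i\Var(w_i\one_{q_i}m_i)\le 11d^{3/2}\sum_i|w_i|\,\ell(q_i)^{d-1}\le Cd^{33}\Var(f).
\]
With fewer bases, or with the $2^d$ coordinate orders, no finite constant suffices.
\end{theorem}

The precise statement is Theorem~\ref{thm:main}. It leads to a windowed version of EVNNs for which the hypothesis $u\in BMV$ becomes $u\in BV$, for equations and systems in any dimension. For scalar equations the threshold can be computed from the initial datum. We have not optimized the exponents, and we make no claim about the number of windows or about training.

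Section~\ref{sec:bv} contains the decomposition theorem and its proof. The networks are introduced in Section~\ref{sec:nets} and applied to conservation laws in Section~\ref{sec:claw}.

\subsection{Earlier work}

Error estimates for neural approximations of scalar conservation laws were derived by De Ryck, Mishra and Molinaro \cite{DMM} and by Cao, Li and Li \cite{CLL}. Oubarka et al.\ \cite{Ou} assume a bound on the total variation in their convergence analysis, and encourage it by a sampled penalty which does not guarantee it. The estimate of \cite{LS} is guaranteed, but it is not comparable to the variation. A two-sided comparison is proved there for continuous monotone functions, by subdividing into cubes \cite[Theorem~2.8]{LS}. That result suggested the quantity studied here.

Bianchini and Tonon \cite{BT} decompose $BV$ functions into pieces that are monotone in a topological sense, namely with indecomposable level sets. See \cite{BLP} for a recent extension. The variation of such a piece is not controlled by its amplitude and the size of its support.

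Wavelet coefficients describe $BV$ only up to the gap between $\ell^1$ and weak $\ell^1$ \cite{CDDD}. Spector, Stockdale and Stolyarov \cite{SSS} decompose the gradient of a $BV$ function into atoms defined by support, size and cancellation conditions. These atoms carry no monotonicity.

The closest results come from quantitative rectifiability. Jones \cite{Jones} cut simply connected planar domains into Lipschitz domains of comparable total boundary length, and Krandel \cite{Kr} treated classes of domains with sufficiently flat boundaries in higher dimensions. David and Semmes developed corona decompositions by Lipschitz graphs \cite{DS1} and proved uniform rectifiability of quasiminimal boundaries \cite{DS2}. Young \cite{Yo} and Naor and Young \cite{NY} used such ideas to reduce inequalities for general cycles or sets to uniformly rectifiable sets or Lipschitz graphs. The idea of this reduction is theirs, and their methods can be expected to give Theorem~\ref{thm:main}(ii) with some constant depending on $d$. We are not aware of an earlier polynomial bound or of a characterization of the bases.

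Our proof builds no corona decomposition. It applies an induction on scales to an extremal set of the dual problem. Its classical ingredients are Gustin's boxing inequality \cite{Gu}, Lipschitz approximation through maximal functions as in \cite{DLS}, and the maximal inequality of Stein and Str\"omberg \cite{StSt}.

\section{Functions of bounded localized M-variation}\label{sec:bv}

Let $d\ge2$ and $U=(0,1)^d$. Functions on $U$ are extended by zero, and $\Var(f)=|Df|(\R^d)$. This is an equivalent norm on $BV(U)$, and $\Var(f)\le|Df|(U)+2d\|f\|_\infty$. Cubes are open and parallel to the axes. For a set $E$ of locally finite perimeter we write $D\one_E=\nu\,\cH|_{\partial^*E}$ and $\Per(E;A)=|D\one_E|(A)$. We use the standard theory of such sets \cite{AFP,Ma}. Unless stated otherwise, $C$ denotes an absolute constant.

For an invertible $d\times d$ matrix $B$, let $N(B)$ be the closed convex cone generated by its rows. A function $m\colon\R^d\to\R$ is \emph{$B$-monotone} if $m(x+c)\ge m(x)$ whenever $Bc\ge0$ componentwise. Equivalently, $m$ is a coordinatewise nondecreasing function of $Bx$. If $m$ is smooth, this means that $\nabla m\in N(B)$. The orders used in \cite{LS} correspond to the \emph{sign matrices} $\operatorname{diag}(\pm1,\dots,\pm1)$.

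Fix a finite nonempty family $\cB$ of invertible matrices. Let $\cM$ be the set of functions $m\colon\R^d\to[0,1]$ that are $B$-monotone for some $B\in\cB$.

\begin{definition}
The \emph{localized M-variation} of $f\in L^1(U)$ is
\[
\LMVar(f)=\inf\sum_i|w_i|\,\ell(q_i)^{d-1},
\]
where the infimum is over all representations $f=\sum_{i=1}^\infty w_i\one_{q_i}m_i$ in $L^1(U)$ with $w_i\in\R$, dyadic cubes $q_i\subset U$ and $m_i\in\cM$. We call the sum the \emph{cost} of the representation.
\end{definition}

\begin{definition}
The family $\cB$ is \emph{covering} if each unit vector $\vn$ lies in the interior of $N(B)$ or of $-N(B)$ for some $B\in\cB$. By compactness there is then a \emph{margin} $\kappa\in(0,1]$ such that each closed ball of radius $\kappa$ about a unit vector lies in one of these cones.
\end{definition}

For $B\in\cB$ choose a vector $v_B$ with $b\cdot v_B\ge|b|$ for each row $b$ of $B$, and put $\Gamma=2d+\max_{B}\|v_B\|_1$.

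\begin{theorem}[Jordan decomposition]\label{thm:main}\leavevmode
\begin{enumerate}[(i)]
\item For each cube $q$ and each $m\in\cM$ we have $\Var(\one_qm)\le\Gamma\ell(q)^{d-1}$. Hence $\Var(f)\le\Gamma\LMVar(f)$.
\item If $\cB$ is covering with margin $\kappa$, then each $f\in BV(U)$ has a representation of cost at most $K\Var(f)$, where $K\le Cd^{27}\kappa^{-8}$.
\item If $\cB$ is not covering, there is a set $E$, the part of $U$ on one side of a $C^1$ graph, with $\LMVar(\one_E)=\infty$.
\end{enumerate}
\end{theorem}

Part (i) is elementary. For smooth $m$ we have $|\nabla m|\le v_B\cdot\nabla m$, and the integral of the right side over $q$ is at most $\|v_B\|_1\ell(q)^{d-1}$. The jump across $\partial q$ contributes at most $2d\,\ell(q)^{d-1}$. Mollification gives the general case. In particular, the series in (ii) converges absolutely in $BV$. Parts (ii) and (iii) are proved in Sections~\ref{sec:suff} and~\ref{sec:nec}.

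The sign matrices are not covering, since a coordinate vector is interior to no orthant. The smallest covering families are described next.

\begin{corollary}\label{cor:d}
The least number of matrices for which every $BV$ function has finite localized M-variation is $d$. There is a family $\cB_d$ of $d$ matrices with $\Gamma\le11d^{3/2}$ and $K\le Cd^{31}$.
\end{corollary}

\begin{proof}
For each $B\in\cB$ choose $c_B\ne0$ with $Bc_B\ge0$. Interior points $\xi$ of $N(B)$ satisfy $\xi\cdot c_B>0$. If $\#\cB<d$, some unit vector is orthogonal to all $c_B$, so $\cB$ is not covering.

Conversely, put $a=3\sqrt d$. For $k=1,\dots,d$ let $B_k$ have the rows
\[
b_k=e_k-a\sum_{i\ne k}e_i,\qquad b_j=b_k+2ad\,e_j\quad(j\ne k).
\]
Suppose $\xi_k=1$ and $|\xi_j|\le a$ for $j\neq k$. Then $\xi=\sum_jt_jb_j$ with $t_j=(\xi_j+a)/(2ad)\in[0,1/d]$ for $j\ne k$ and $t_k=1-\sum_{j\ne k}t_j\ge0$. So $\xi\in N(B_k)$. Every unit vector has a coordinate of modulus at least $d^{-1/2}$, and therefore $\cB_d=\{B_1,\dots,B_d\}$ is covering with margin $1/(2\sqrt d)$. All rows have length at most $9d^{3/2}$, so we may take $v_{B_k}=9d^{3/2}e_k$.
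\end{proof}

\subsection{Two lemmas on sets of finite perimeter}

The first lemma is a form of the boxing inequality. Halving one side at a time avoids a factor $2^d$.

\begin{lemma}\label{lem:box}
Let $q$ be a dyadic cube and $|S\cap q|\le|q|/2$. Then $S\cap q$ is covered, up to a null set, by disjoint dyadic cubes $q_i\subset q$ with
\[
\sum_i\ell(q_i)^{d-1}\le3\sqrt d\,\Per(S;q).
\]
\end{lemma}

\begin{proof}
Bisect $q$ repeatedly, running through the coordinates cyclically. Stop at the first boxes $P$ in which $S$ has density at least $1/4$. They cover almost all of $S\cap q$, and the density $\vartheta$ in each is at most $1/2$. The sides of $P$ equal $L$ or $L/2$, where $L$ is the longest. Averaging in one variable after another gives the Poincar\'e inequality
\[
\tfrac38|P|\le\int_P|\one_S-\vartheta|\dd x\le\frac L2\sum_j|D_j\one_S|(P)\le\frac{\sqrt d\,L}2\Per(S;P).
\]
Divide $P$ into dyadic cubes of side $L/2$. They contribute $2|P|/L\le3\sqrt d\Per(S;P)$ to the sum.
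\end{proof}

Fix $\kappa\in(0,1]$ and put $\theta=\kappa/(12d^2)$. We call a set $G\subset\R^d$ \emph{flat} in the direction of a unit vector $\vn$ if
\[
x\in G,\quad\vn\cdot c\ge\kappa|c|\qquad\Longrightarrow\qquad x+c\in G.
\]
Its complement is then flat in the direction $-\vn$. For a cube $q$ with centre $z$ and side $h$, define the cross
\[
X(q)=\bigcup_{k=1}^d\big\{x:\ |x_k-z_k|<dh,\ \ |x_i-z_i|<h/2\text{ for }i\ne k\big\}.
\]
Its diameter is at most $3dh$. A point lies in at most $2d^2$ of the crosses belonging to the cubes of a fixed grid. This is why we use crosses instead of enlarged cubes.

\begin{lemma}\label{lem:graph}
Let $E$ have finite perimeter, let $q$ be a cube and $\vn$ a unit vector, and put
\[
\beta=\cH\big(\{x\in\partial^*E\cap X(q):|\nu(x)-\vn|>\theta\}\big).
\]
Then there is a flat set $G$ with $\Per(E\triangle G;q)\le Cd\,\theta^{-1}\beta$.
\end{lemma}

\begin{proof}
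Let $q$ have centre $0$ and side $h$. After permuting and reflecting coordinates, $n_d\ge d^{-1/2}$. Write $x=(y,s)$, and let primes denote projection to the first $d-1$ coordinates. Put $a=-\vn'/n_d$, so that $|a|^2\le d-1$. With $H=dh/2$, the set
\[
W=\{(y,s):y\in q',\ |s-a\cdot y|<H\}
\]
satisfies $q\subset W\subset X(q)$. Call a point of $\partial^*E\cap W$ good if $|\nu-\vn|\le\theta$, and bad otherwise. We always have $|\nu'+a\nu_d|\le\sqrt d$. At good points,
\begin{equation}\label{eq:good}
\nu_d\ge\frac1{2\sqrt d},\qquad|\nu'+a\nu_d|\le\sqrt d\,\theta\le2d\theta\,\nu_d.
\end{equation}
Let $\mu$ be the projection to $q'$ of $\cH$ restricted to the bad points. Its mass is at most $\beta$.

Let $j^\pm(y)$ count the upward and downward jumps of $\one_E(y,\cdot)$ inside $W$. By slicing, $j^\pm\dd y$ are the projections of $(\nu_d)^\pm\cH|_{\partial^*E\cap W}$. Thus $j^-\dd y\le\mu$. Also $j^+\le1+j^-$. Define
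\[
u(y)=H-\int_{-H}^H\one_E(y,a\cdot y+s)\dd s.
\]
Then $-Du$ is the projection of $(\nu'+a\nu_d)\cH|_{\partial^*E\cap W}$, and \eqref{eq:good} yields
\begin{equation}\label{eq:Du}
|Du|\le2d\theta\,j^+\dd y+\sqrt d\,\mu\le2d\theta\dd y+2\sqrt d\,\mu.
\end{equation}
Extend $u$ and $\mu$ to $\R^{d-1}$ by repeated even reflection. This creates no jumps, so \eqref{eq:Du} persists.

Let $M$ be the centred maximal operator over Euclidean balls in $\R^{d-1}$. By \cite{StSt}, $|\{Mf>t\}|\le Cd\,\|f\|_{L^1}/t$. This extends to finite measures by mollification. It extends to periodic measures by first restricting the radii and then averaging over many periods. Hence $|q'\cap\{M\mu>t\}|\le Cd\,\beta/t$. Let $Z$ be the set of Lebesgue points $y\in q'$ of $u$ with $j^-(y)=0$ and $M\mu(y)\le\sqrt d\,\theta$. Then
\begin{equation}\label{eq:Z}
|q'\setminus Z|\le C\sqrt d\,\theta^{-1}\beta,\qquad M|Du|\le4d\theta\quad\text{on }Z.
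\end{equation}

Let $A_Tu$ denote the average of $u$ over balls of radius $T$. Differentiating with respect to the radius gives $|u(y)-A_Tu(y)|\le T\,M|Du|(y)$ at Lebesgue points. On the ball of radius $\delta$ about $y$ we have $|\nabla A_Tu|\le(1+\delta/T)^{d-1}M|Du|(y)$. For $y,\tilde y\in Z$, take $\delta=|y-\tilde y|$ and $T=(d-1)\delta$. We obtain
\[
|u(y)-u(\tilde y)|\le\big(2(d-1)+3\big)\,4d\theta\,\delta\le\kappa\delta.
\]
Extend $u|_Z$ to a $\kappa$-Lipschitz function $w$ on $\R^{d-1}$, with $w=0$ if $Z$ is empty. The set
\[
G=\{s-a\cdot y>w(y)\}=\{\vn\cdot x>n_dw(y)\}
\]
is flat in the direction $\vn$, and the last component of its unit normal is at least $1/(2\sqrt d)$.

Put $S=E\triangle G$. For almost every $y\in Z$, the slices of $E$ and $G$ in $W$ agree. Therefore
\[
|D_s\one_S|(W)\le\int_{q'\setminus Z}(j^++j^-+1)\dd y\le2|q'\setminus Z|+2\beta.
\]
Almost every point of $\partial^*S$ belongs to $\partial^*E$ or $\partial^*G$, with the same normal up to sign \cite[Theorem~16.3]{Ma}. Except at bad points, the last component of this normal has modulus at least $1/(2\sqrt d)$. So $\Per(S;W)\le\beta+2\sqrt d\,|D_s\one_S|(W)$, and \eqref{eq:Z} completes the proof.
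\end{proof}

\subsection{Existence of the decomposition}\label{sec:suff}

We prove Theorem~\ref{thm:main}(ii) in its dual form.

\begin{proposition}\label{prop:dual}
Let $\cB$ be covering with margin $\kappa$. There is $K\le Cd^{27}\kappa^{-8}$ with the following property. If $g\in L^\infty(U)$ satisfies $|\int_qgm|\le\ell(q)^{d-1}$ for all dyadic cubes $q\subset U$ and all $m\in\cM$, then $|\int gv|\le K\Var(v)$ for all $v\in BV(\R^d)$.
\end{proposition}

The idea is as follows. If the conclusion fails, there is a set $E$ that minimizes perimeter up to a forcing term, and this term almost vanishes on flat sets. Suppose it is also small on the parts of $E$ in all cubes below some size. Then smoothing $E$ gains little perimeter, so $E$ agrees with flat sets outside a small family of cubes. On those cubes we use the smallness a second time. The product of two small factors carries the estimate to the next size.

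\begin{proof}
With a small absolute constant $c_0\in(0,1)$, to be fixed in Step~4, set
\[
r=c_0\theta^3d^{-11/2},\qquad\lambda=dr,\qquad\epsilon=\frac{\lambda h}2,\qquad K=\frac{12\sqrt d}{\kappa\epsilon},
\]
where $h$ is the largest power of $2$ not exceeding $\theta r/(9d^2)$. Then $\epsilon\ge c_0^2\theta^7d^{-12}/36$, so $K$ has the stated size.

\emph{Step 1: an extremal set.} Let $\Theta$ be the supremum of $|\int_Eg|/\Per(E)$ over sets of finite positive measure and finite perimeter. It is finite by the isoperimetric inequality. The coarea formula gives $|\int gv|\le\Theta\Var(v)$ for $v\in BV(\R^d)$. Suppose that $\Theta>K$.

Intersection with the convex set $U$ does not increase perimeter. Hence there is a maximizing sequence $E_j\subset U$ with $K\Per(E_j)\le\|g\|_\infty|E_j|$. The perimeters are bounded, and the isoperimetric inequality bounds $|E_j|$ from below. By compactness and lower semicontinuity, some $E\subset U$ attains $\Theta$. After replacing $g$ by $\pm g/\Theta$, we have
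\begin{equation}\label{eq:ext}
\int_Eg=\Per(E)>0,\qquad\int gv\le\Var(v),\qquad\Big|\int_qgm\Big|\le\frac{\ell(q)^{d-1}}K
\end{equation}
for all $v\in BV(\R^d)$ and $m\in\cM$. The last inequality holds for all dyadic cubes of $\R^d$, since those not contained in $U$ either contain $U$ or miss it.

\emph{Step 2: flat sets.} For a measurable set $F$ and a dyadic cube $q$, define
\[
[F]_q=\sup\Big\{\Big|\int_{q\cap F}g\psi\Big|:\ \psi\colon\R^d\to[-1,1],\ \Lip\psi\le1/\ell(q)\Big\}.
\]
A function admissible for $q$ is admissible for all smaller cubes. We claim that
\begin{equation}\label{eq:flat}
[G]_q\le\epsilon\,\ell(q)^{d-1}\qquad\text{for each flat set }G.
\end{equation}
Let $G$ be flat in the direction $\vn$. Suppose first that the ball of radius $\kappa$ about $\vn$ lies in some $N(B)$. Then $Bc\ge0$ implies $\vn\cdot c\ge\kappa|c|$, so $\one_G$ is $B$-monotone. Let $L$ be the affine function with gradient $\vn/(\kappa\ell(q))$ and infimum $0$ on $q$. It increases by at least $|c|/\ell(q)$ along each such $c$. Thus, for admissible $\psi$,
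\[
\psi\one_G=\big((\psi+1)\one_G+L\big)-\big(\one_G+L\big)
\]
is a difference of $B$-monotone functions whose values on $q$ lie in $[0,3\sqrt d/\kappa]$. Truncating them to this interval and using \eqref{eq:ext}, we get \eqref{eq:flat} with $\epsilon/2$ in place of $\epsilon$. This applies in particular to $G=\R^d$. If the ball lies in $-N(B)$ instead, it applies to the complement of $G$, and \eqref{eq:flat} follows by subtraction.

Our goal is now
\begin{equation}\label{eq:ind}
[E]_q\le\lambda\,\ell(q)^{d-1}\qquad\text{for each dyadic cube }q.
\end{equation}
This is clear if $\ell(q)\le\lambda/\|g\|_\infty$. Let $Q$ be a dyadic cube, and assume \eqref{eq:ind} for all dyadic cubes of smaller side. The relations \eqref{eq:ext}--\eqref{eq:ind} are invariant under replacing $E$ by $E/t$ and $g$ by $tg(t\,\cdot)$, where $t$ is a power of $2$. So in Steps~3 and~4 we assume $\ell(Q)=1$.

\emph{Step 3: the normal of $E$ is close to a Lipschitz field.} Let $b$ be the power of $2$ in $(1/(2d),1/d]$, and note that $r\le b$. Let $Q_j$ be the cube concentric with $Q$ of side $1+2jb$. Then $|Q_3|\le e^6$ and $\cH(\partial Q_3)\le2e^6d$. Up to a null set, $Q_3$ is a union of dyadic cubes of side $b$. Summing \eqref{eq:ind} and \eqref{eq:flat} over these cubes gives
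\begin{equation}\label{eq:lip}
\Big|\int_{Q_3\cap E}g\psi\Big|\le C\lambda A,\qquad\Big|\int_{Q_3}g\psi\Big|\le C\epsilon A
\end{equation}
whenever $|\psi|\le1$, $\Lip\psi\le A$ and $A\ge1/b$. By \eqref{eq:ext}, $\Per(E)\le\Per(E\setminus Q_3)+\int_{Q_3\cap E}g$. Consequently
\begin{equation}\label{eq:dens}
\Per(E;\overline{Q_3})\le\cH(\partial Q_3)+C\lambda/b\le Cd.
\end{equation}

Let $0\le\phi\le1$ equal $1$ on $Q_1$ and $0$ outside $Q_2$, with $\Lip\phi\le1/b$. Let $\rho$ be the normalized indicator function of the Euclidean ball of radius $r$. Put $\chi=\one_E$ and $\chi_r=\rho*\chi$. Since $\Var(\rho)=d/r$, convolution with $\rho$ maps functions bounded by $1$ to $(d/r)$-Lipschitz functions. We insert $v=(1-\phi)\chi+\phi\chi_r$ into \eqref{eq:ext} and find
\begin{align}
\int\phi\dd|D\chi|-\int\phi|\nabla\chi_r|\dd x
&\le\int|\nabla\phi|\,|\chi_r-\chi|\dd x+\int g\phi\chi\dd x-\int g\phi\chi_r\dd x\notag\\
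&\le C\big(d^2r+d\lambda+d\epsilon/r\big)\le Cd^2r.\label{eq:defect}
\end{align}
Here we used $\int_{Q_2}|\chi_r-\chi|\le r\Per(E;Q_3)$, together with \eqref{eq:lip} and \eqref{eq:dens}.

Let $\mathbf e=\nabla\chi_r/|\nabla\chi_r|$, with $\mathbf e=0$ where the gradient vanishes, and put $Y=\rho*\mathbf e$. Then $|Y|\le1$ and $\Lip Y\le d/r$. The difference $\rho*(\phi\mathbf e)-\phi Y$ is bounded by $r/b$ and vanishes outside $Q_3$. Hence
\[
\int\phi|\nabla\chi_r|\dd x=\int\big(\rho*(\phi\mathbf e)\big)\cdot\nu\dd|D\chi|\le\int\phi\,Y\cdot\nu\dd|D\chi|+Cd^2r.
\]
Since $|\nu-Y|^2\le2(1-Y\cdot\nu)$, this and \eqref{eq:defect} imply
\begin{equation}\label{eq:bad}
\cH(\Sigma)\le Cd^2r\,\theta^{-2},\qquad\text{where }\Sigma=\{x\in\partial^*E\cap Q_1:|\nu-Y|>\theta/3\}.
\end{equation}

\emph{Step 4: the induction closes.} Divide $Q$ into dyadic cubes $q$ of side $h$. Each cross $X(q)$ lies in $Q_1$, and $Y$ oscillates on it by at most $3d^2h/r\le\theta/3$. So the normals at any two points of $\partial^*E\cap X(q)\setminus\Sigma$ differ by at most $\theta$. Apply Lemma~\ref{lem:graph} with $\vn$ equal to one of these normals, or with any $\vn$ if there are none. We obtain a flat set $G$ with
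\[
\Per(E\triangle G;q)\le Cd\,\theta^{-1}\cH(\Sigma\cap X(q)).
\]
Replacing $G$ by its complement if necessary, we may assume that $E\triangle G$ fills at most half of $q$. Let $q_i$ be the cubes that Lemma~\ref{lem:box} provides for this set. Almost everywhere,
\[
\one_{E\cap q}=\one_{G\cap q}+\sum_i\big(\one_{E\cap q_i}-\one_{G\cap q_i}\big).
\]
We apply \eqref{eq:flat} to the terms containing $G$, and the induction hypothesis to the others. As $\epsilon\le\lambda$, this gives
\[
[E]_q\le\epsilon h^{d-1}+C\lambda\,d^{3/2}\theta^{-1}\cH(\Sigma\cap X(q)).
\]
Now sum over the $h^{-d}$ cubes, using \eqref{eq:bad} and the bound $2d^2$ on the overlap of the crosses:
\[
[E]_Q\le\frac\epsilon h+C\lambda\,d^{11/2}\theta^{-3}r=\Big(\frac12+Cc_0\Big)\lambda.
\]
The constant $C$ does not depend on $c_0$. Choosing $c_0$ with $Cc_0\le1/2$ proves \eqref{eq:ind}.

\emph{Step 5: conclusion.} Apply Lemma~\ref{lem:box} to $E$ in the cube $(0,2)^d$. By \eqref{eq:ind},
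\[
\Per(E)=\int_Eg\le\sum_i[E]_{q_i}\le3\sqrt d\,\lambda\Per(E).
\]
This is impossible, since $3\sqrt d\,\lambda<1$. Therefore $\Theta\le K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\mathcal A\subset L^1(U)$ be the set of functions that have a representation of cost at most $1$. It is convex and symmetric. We show that it is closed.

Convex combinations of $B$-monotone functions are $B$-monotone. We may therefore arrange each representation to have exactly one term for each choice of a cube, a matrix and a sign. Let $f_n\in\mathcal A$ converge to $f$. By part (i) and a diagonal argument, along a subsequence each coefficient converges and each monotone factor converges almost everywhere on its cube. The pointwise upper limit of the factors is again $B$-monotone. By Fatou's lemma the limiting series has cost at most $1$. In every representation of cost at most $1$, the cubes of side at most $\delta$ contribute at most $\delta$ to the $L^1$ norm, and there are only finitely many other terms. Hence the limiting series represents $f$.

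Now let $0\ne f\in BV(U)$. If $f/(K\Var(f))\notin\mathcal A$, the Hahn--Banach theorem gives $g\in L^\infty(U)$ with $|\int ga|\le1$ for all $a\in\mathcal A$ and $\int gf>K\Var(f)$. This contradicts Proposition~\ref{prop:dual}.
\end{proof}

\begin{remark}
For $\cB_d$, the nontrivial superlevel sets of functions in $\cM$ are, up to null sets, epigraphs of $9d^{3/2}$-Lipschitz functions over coordinate hyperplanes. So Proposition~\ref{prop:dual} says that the norm of $g$ as a functional on $BV$ can be tested on Lipschitz epigraphs cut off to cubes. For $g\ge0$, balls suffice by the theorem of Meyers and Ziemer \cite{MZ}. For signed measures, the criterion of Phuc and Torres \cite{PT} tests on all bounded smooth sets.
\end{remark}

\subsection{Necessity of the covering condition}\label{sec:nec}

In this subsection constants may depend on $d$ and $\cB$. Theorem~\ref{thm:main}(iii) follows by testing a representation of $\one_E$ against the functions $g_j$ of the next lemma.

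\begin{lemma}\label{lem:nec}
Suppose that $\cB$ is not covering. Then there are a set $E$, the part of $U$ below a $C^1$ graph, and functions $g_j\in L^\infty(U)$ such that $\inf_j\int_Eg_j>0$ and
\begin{equation}\label{eq:test}
\sum_{j=1}^\infty\Big|\int_qg_jm\Big|\le C\ell(q)^{d-1}\qquad\text{for each cube }q\text{ and each }m\in\cM.
\end{equation}
\end{lemma}

\begin{proof}
There is a unit vector $\vn$ whose span misses the interior of every $N(B)$. By separation, there are $c_B\ne0$ with $Bc_B\ge0$ and $c_B\cdot\vn=0$. Choose a unit vector $\mathbf t\perp\vn$ with $\mathbf t\cdot c_B\ne0$ for all $B$. We use orthonormal coordinates $(\tau,z,w)\in\R\times\R\times\R^{d-2}$ centred in $U$, with $\tau$ along $\mathbf t$ and $z$ along $\vn$. Fix $h_0>0$ such that $[-h_0,h_0]^d\subset U$ in these coordinates, and put $D=(-h_0,h_0)^{d-2}$.

Start with $\gamma_0=0$ and $\mathcal I_0=\{[0,h_0]\}$. Suppose that $\gamma_{j-1}$ is constant on each member of a finite family $\mathcal I_{j-1}$ of disjoint closed intervals of equal length. Cut these intervals into periods of a common length $L_j$, with
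\[
L_j\,\#\mathcal I_{j-1}\le h_{j-1}.
\]
In the interior of each period choose disjoint closed intervals $J^+$ and $J^-$ of length $(1-4^{-j})L_j/2$. All these intervals form $\mathcal I_j$. Let $\zeta_j\in C_c^\infty(\R;[-1,1])$ equal $\pm1$ on the intervals $J^\pm$, and put $\gamma_j=\gamma_{j-1}+h_j\zeta_j$. Here $0<h_j\le h_{j-1}/10$ is smaller than all gaps between members of $\mathcal I_{j-1}$ and satisfies $h_j\|\zeta_j'\|_\infty\le2^{-j}$. Then $\gamma=\lim\gamma_j$ is of class $C^1$, and $|\gamma_i-\gamma_j|\le h_j/9$ for $i\ge j$.

Let $E=U\cap\{z<\gamma(\tau)\}$. Define
\[
g_j=\pm\frac2{h_j}\quad\text{on the boxes }\{\tau\in J^\pm,\ |z-\gamma_{j-1}(\tau)|<h_j/4,\ w\in D\},\quad J^\pm\in\mathcal I_j,
\]
and $g_j=0$ elsewhere. The set $E$ contains the positive boxes and misses the negative ones. Since $\prod_j(1-4^{-j})\ge2/3$, we get $\int_Eg_j\ge h_0|D|/3$.

Let $q$ have side $\ell$, and let $m\in\cM$ be $B$-monotone. We need three facts.

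First, $|g_j|$ has integral at most $1$ on each line parallel to $\vn$. So $|\int_qg_jm|\le C\ell^{d-1}$.

Second, $|\int_qg_jm|\le Ch_{j-1}\ell^{d-2}$. Indeed, over one interval of $\mathcal I_{j-1}$ we have $g_j=2h_j^{-1}\zeta(\tau)\one_P$. Here $P$ is a box of height $h_j/2$, and $\zeta$ has a primitive bounded by $L_j$. A line parallel to $c_B$ meets $P\cap q$ in an interval on which $m$ is monotone and $\tau$ is a nonconstant affine function. By the second mean value theorem, the integral of $\zeta m$ over it has modulus at most $CL_j$. Since $c_B\perp\vn$, the lines meeting $P\cap q$ have transversal measure at most $Ch_j\ell^{d-2}$. Summing over $\mathcal I_{j-1}$ gives the claim.

Third, for $i>j$ the supports of $g_i$ and $g_j$ are at distance at least $h_j/2$. Over a common interval of $\mathcal I_{j-1}$ this holds because $|z-\gamma_{j-1}|\ge3h_j/4$ on the support of $g_i$. Different intervals are more than $h_j$ apart.

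Let $j_0\ge1$ be the first index with $h_{j_0}\le2\sqrt d\,\ell$. By the third fact, $q$ meets the support of at most one $g_j$ with $j<j_0$. We use the first bound for that index and for $j_0$, and the second for all $j>j_0$. Since $h_j$ decays geometrically, \eqref{eq:test} follows.
\end{proof}

\section{Windowed estimatable variation neural networks}\label{sec:nets}

Let the activation function $\sigma$ be continuous and nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. A \emph{monotone subnetwork} is a feedforward network with nonnegative weights that applies $\sigma$ at every neuron, including its single output neuron. The \emph{window} of the cube $q=a+(0,\ell)^d$ with steepness $\alpha>0$ is
\[
\omega(x)=\prod_{j=1}^d\Big(\sigma\big(\alpha(x_j-a_j)\big)-\sigma\big(\alpha(x_j-a_j-\ell)\big)\Big).
\]
If the random vector $\xi$ has independent components with distribution function $\sigma$, then
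\begin{equation}\label{eq:avg}
\omega(x)=\mathbb E\,\one_{q+\xi/\alpha}(x).
\end{equation}

\begin{definition}
A network has an architecture of type (W) if it has the form
\[
\eta(x)=\sum_{i=1}^Iw_i\,\omega_i(x)\,\eta_i(B_ix)
\]
with $w_i\in\R$, $B_i\in\cB$, monotone subnetworks $\eta_i$ and windows $\omega_i$ of cubes with sides $\ell_i$. Its \emph{estimated variation} is
\[
\EVar(\eta)=\Gamma\sum_{i=1}^I|w_i|\,\ell_i^{d-1}.
\]
\end{definition}

The monotone subnetworks are those of \cite{LS}. Sums of windowed subnetworks are familiar from domain decomposition \cite{MMN}. Computing $\EVar$ requires no evaluation of the network.

\subsection{Approximation properties}

\begin{theorem}[Universal approximation of $BV$ functions]\label{thm:net}
Every network of type (W) satisfies $|D\eta|(\R^d)\le\EVar(\eta)$. Moreover:
\begin{enumerate}[(i)]
\item If $\cB$ is covering, then for each $f\in BV(U)$ and $\delta>0$ there is a network of type (W), whose subnetworks have three layers, with
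\[
\|f-\eta\|_{L^1(U)}\le\delta,\qquad\EVar(\eta)\le\Gamma K\Var(f).
\]
For $\cB=\cB_d$ we have $\Gamma K\le Cd^{33}$.
\item If $\cB$ is not covering and $E$ is the set of Lemma~\ref{lem:nec}, then $\EVar(\eta_n)\to\infty$ for every sequence of networks of type (W) that converges to $\one_E$ in $L^1(U)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from \eqref{eq:avg} and Theorem~\ref{thm:main}(i). In the same way, \eqref{eq:avg} and \eqref{eq:test} bound $\sum_j|\int g_j\eta|$ by a fixed multiple of $\EVar(\eta)$. Fatou's lemma then gives (ii).

For (i), take a partial sum of the series in Theorem~\ref{thm:main}(ii). Replace each factor $m$ by $k^{-1}\sum_{l=1}^k\one_{\{m\ge l/k\}}$. This changes $m$ by at most $1/k$ and leaves the cost unchanged. In the variable $y=Bx$, each set $\{m\ge l/k\}$ is an upper set for the coordinate order. Its boundary is null, and its interior is a countable union of orthants $\{y>y^{(i)}\}$. On a bounded set it is thus approximated in measure by a finite union of orthants. As in \cite[Theorem~3.6]{LS}, the indicator function of such a union is the limit almost everywhere, as $\alpha\to\infty$, of the monotone subnetworks
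\[
\sigma\bigg(\alpha\sum_i\sigma\Big(\alpha\sum_{j=1}^d\sigma\big(\alpha(y_j-y_j^{(i)})\big)-\alpha\big(d-\tfrac12\big)\Big)-\frac\alpha2\bigg).
\]
The windows converge almost everywhere to the indicator functions of their cubes. Dominated convergence completes the proof.
\end{proof}

\subsection{Integrating windowed networks}

As for the networks of \cite{LS}, there is a deterministic quadrature whose cost does not depend on the steepness of the network.

\begin{lemma}\label{lem:quad}
Divide $U$ into cubic cells $P$ of side $h$ and choose points $x_P\in P$. Every network of type (W) satisfies
\[
\sum_P\int_P|\eta(x)-\eta(x_P)|\dd x\le C(d,\cB)\,h\sum_i|w_i|(\ell_i+h)^{d-1}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:avg} it suffices to treat $\one_qm$, where $m\in\cM$ is continuous and $B$-monotone and $q$ has side $\ell$. The cells meeting $\partial q$ have total volume at most $4dh(\ell+2h)^{d-1}$. Put $v=\sqrt d\,h\,v_B$. For $x\in P$, both $m(x)$ and $m(x_P)$ lie between $m(x-v)$ and $m(x+v)$. So the cells inside $q$ contribute at most
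\[
\int_q\big(m(x+v)-m(x-v)\big)\dd x\le|(q+v)\setminus(q-v)|\le2\|v\|_1\ell^{d-1}.\qedhere
\]
\end{proof}

Consequently, for a Lipschitz function $\Phi$, the integral $\int_U\Phi(x,\eta(x))\dd x$ can be computed to any given tolerance on a grid determined by $\Lip\Phi$, the $w_i$ and the $\ell_i$.

\section{Application to hyperbolic conservation laws}\label{sec:claw}

We consider a system of $p$ equations in $n$ space dimensions with periodic boundary conditions,
\[
\partial_tu+\operatorname{div}_xF(u)=0\quad\text{on }(0,1)\times\mathbb T^n,\qquad u(0,\cdot)=u_0.
\]
We put $d=n+1$, identify the domain with $U$, and take $\cB=\cB_d$. The states lie in a compact convex set $\mathcal K\subset\R^p$, and $\Pi$ is the nearest point projection onto $\mathcal K$. Let $(\mathsf S_l,\mathsf Q_l)$ be a finite or countable list of Lipschitz entropy pairs on $\mathcal K$ that includes the pairs $\pm(u_\iota,F_\iota)$, $\iota=1,\dots,p$. A measurable function $u\colon U\to\mathcal K$ is an \emph{admissible solution} if
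\[
\mathcal R_l(u,\varphi):=-\int_U\big(\mathsf S_l(u)\partial_t\varphi+\mathsf Q_l(u)\cdot\nabla_x\varphi\big)\dd x\dd t-\int_{\mathbb T^n}\mathsf S_l(u_0)\varphi(0,\cdot)\dd x\le0
\]
for all $l$ and all nonnegative $\varphi\in C_c^\infty([0,1)\times\mathbb T^n)$. Fix a sequence $(\varphi_i)$ that is dense among these test functions in the $C^1$ norm.

Let $\eta$ have $p$ components of type (W), and let $\EVar(\eta)$ be the sum of their estimated variations. Following \cite{LS}, we penalize the excess over a fixed threshold $R$:
\[
\Loss_j(\eta)=\max_{i,l\le j}\big(\mathcal R_l^{(j)}(\Pi\eta,\varphi_i)\big)^++\big(\EVar(\eta)-R\big)^+.
\]
Here $\mathcal R_l^{(j)}$ is $\mathcal R_l$ with the integral over $U$ computed to tolerance $1/j$ by Lemma~\ref{lem:quad}.

\subsection{Convergence of minimizers}

The compactness argument of \cite{LS} carries over.

\begin{theorem}[Convergence]\label{thm:conv}
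If $\Loss_j(\eta_j)\to0$, then $(\Pi\eta_j)$ is relatively compact in $L^1(U)$, and each limit point is an admissible solution in $BV(U)$.
\end{theorem}

\begin{proof}
The map $\Pi$ is $1$-Lipschitz and has bounded range. By Theorem~\ref{thm:net}, $(\Pi\eta_j)$ is therefore bounded in $BV(U)$. Each $\mathcal R_l(\cdot,\varphi_i)$ is continuous in $L^1$, so it is nonpositive at each limit point. The density of $(\varphi_i)$ gives the conclusion.
\end{proof}

\subsection{Existence of a minimizing sequence}

The decomposition theorem supplies the converse.

\begin{theorem}[Existence]\label{thm:exist}
Let $u\in BV(U)$ be an admissible solution, and let $R\ge\Gamma K\sum_\iota\Var(u_\iota)$. Then there are networks $\eta_j$ of type (W) with $\Loss_j(\eta_j)\to0$ and $\Pi\eta_j\to u$ in $L^1(U)$.
\end{theorem}

\begin{proof}
Fix $j$. By Theorem~\ref{thm:net}, there are networks with $\EVar(\eta)\le R$ arbitrarily close to $u$ in $L^1$. Since $\Pi u=u$, we can choose one, $\eta_j$, with $\|\Pi\eta_j-u\|_{L^1}\le1/j$ and $\mathcal R_l(\Pi\eta_j,\varphi_i)\le1/j$ for all $i,l\le j$. Then $\Loss_j(\eta_j)\le2/j$.
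\end{proof}

Thus, as $R$ ranges over $(0,\infty)$, the limits of sequences with vanishing loss are exactly the admissible solutions in $BV(U)$. These include Glimm's solutions of one-dimensional systems \cite{Gl}. For systems we do not assert uniqueness of the limit. In the scalar case no hypothesis on the solution remains.

\begin{corollary}
Let $p=1$, $F\in C^1(\R;\R^n)$, $u_0\in BV\cap L^\infty(\mathbb T^n)$ and $\mathcal K=[-\|u_0\|_\infty,\|u_0\|_\infty]$. Complete the list of entropy pairs by the Kruzhkov pairs with rational constants, and let
\[
R\ge\Gamma K\Big(\big(1+\max_{\mathcal K}|F'|\big)\,|Du_0|(\mathbb T^n)+2d\,\|u_0\|_\infty\Big).
\]
Then there are sequences of networks of type (W) with $\Loss_j(\eta_j)\to0$. For each of them, $\Pi\eta_j$ converges in $L^1(U)$ to the entropy solution.
\end{corollary}

\begin{proof}
By Kruzhkov's theory \cite{Kz}, there is exactly one admissible solution $u$, and it satisfies $|D_xu(t,\cdot)|(\mathbb T^n)\le|Du_0|(\mathbb T^n)$. The equation gives $|D_tu|\le\max_{\mathcal K}|F'|\,|D_xu|$. Hence $R\ge\Gamma K\Var(u)$, and Theorems~\ref{thm:conv} and~\ref{thm:exist} apply.
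\end{proof}

\begin{remark}
Windows alone would not suffice, even for a single shock. For $\gamma\in C^1(\R)$, the indicator function of $\{x_1<t/2+\gamma(x_2)\}$ is an entropy solution of $\partial_tu+\partial_{x_1}(u^2/2)=0$ on $\R^2$. For the sign matrices, run the construction of Lemma~\ref{lem:nec} with $\vn$ normal to the plane $x_1=t/2$, and with $\mathbf t$ and all $c_B$ along the $x_2$-axis. It produces the restriction to $U$ of a solution of this form. By Theorem~\ref{thm:net}(ii), networks that use only the coordinate orders cannot approximate it with bounded estimated variation.
\end{remark}

\end{document}
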